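# Locked Constraint Satisfaction Problems That Are Satisfiable on Every Low-Degree Graph without Four-Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planting forces a solution into an instance that would otherwise have none. We ask the opposite question for locked occupation problems: can an adversary who chooses the graph remove every solution? Fix a bound $L$ on the variable degrees and a width $w$, and consider factor graphs without four-cycles. Suppose the allowed sums include a set of width $w$ whose differences have greatest common divisor one, placed far enough from $0$ and from the arity $K$ in terms of $L$ and $w$. We prove that every instance then has exponentially many solutions. Three allowed sums such as $R$, $R+3$, $R+7$ suffice. If instead all allowed sums are congruent modulo some $q\ge2$, with $0$ and $K\ge3$ forbidden, then unsatisfiable instances exist for every $L\ge3$, and satisfiability is NP-complete except for parity checks.

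&nbsp;

An occupation constraint acts on $K$ Boolean variables and requires their sum to belong to a given list. It is *locked* if the list contains no two consecutive numbers. Problems built from such constraints were introduced by Zdeborová and Mézard [21, 22] as a simple model of computational hardness. Changing one variable of a solution breaks every constraint that contains it, and each repair breaks further constraints. On a random regular graph of degree at least three, this cascade cannot stop until a positive fraction of the variables has changed [20].

Zdeborová and Krzakala [20] studied how to plant a solution in these problems without disturbing the random ensemble. In their phase diagram, which rests mainly on the cavity method, a random regular instance of degree $3\le L<l_s$ has exponentially many isolated solutions, and finding one is conjectured to be hard. Beyond the satisfiability threshold $l_s$, a solution has to be put in by hand.

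Here we ask whether the solutions can be taken out by hand below $l_s$. One would expect so. The usual reasons for a sparse problem to be satisfiable on every graph, such as greedy repair or the local lemma, need constraints that are easy to mend or rarely violated. Locked constraints are neither, and the known proofs that they can be satisfied average over a random graph. We show that for many locked problems of large arity the randomness is unnecessary. The deciding feature is an arithmetic property of the list of allowed sums.

Sec. 1 summarizes the results and compares them with earlier work. Secs. 2 and 3 give definitions and three standard tools. The main theorem is proved in Sec. 4, and Sec. 5 estimates the entropy of an arbitrary instance. Sec. 6 treats the converse and the consequences for complexity. Sec. 7 lists open questions.

## 1. Main results and related works

All our results concern *linear* instances, in which two constraints share at most one variable. The degree bound $L$ and the width $w$ are fixed.

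(i) **Solutions that cannot be removed.** Suppose the allowed sums contain a set of width $w$ whose differences have greatest common divisor one, at distance at least $K_0(L,w)$ from $0$ and $K$. Then every linear instance with degrees at most $L$ has exponentially many solutions (Theorem 4.1). No randomness or expansion is assumed. The hypothesis holds for all but an exponentially small fraction of the locked constraints of arity $K$ (Corollary 4.6).

(ii) **The entropy of every instance.** If that set is located at $R$, the entropy per variable is at least $H(R/K)-\zeta$, for any $\zeta>0$ once $K_0$ is large enough. Here $H$ is the binary entropy. When no other sums are allowed, this is the true entropy of every linear regular instance, up to $\zeta$ (Theorem 5.1).

(iii) **Congruences are an obstruction.** Suppose all allowed sums lie in one residue class modulo some $q\ge2$, and $0$ and $K\ge3$ are forbidden. Then unsatisfiable linear $L$-regular instances exist for every $L\ge3$. Satisfiability of linear instances with degrees at most three is NP-complete, except for XORSAT (Theorem 6.1). For lists of bounded width far from $0$ and $K$, points (i) and (iii) form a dichotomy.

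(iv) **Total search problems in the hard region.** Under the hypothesis of (i), finding a solution is not NP-hard unless NP = coNP (Corollary 6.2). For $L\ge3$ the random instances of these problems lie in the region conjectured to be hard in [20, 22]. We do not prove that conjecture, and we give no search algorithm.

*Table 1. Locked problems of bounded width far from $0$ and $K$, on linear instances with degrees at most $L$, where $L\ge3$.*

| | coprime | congruent |
|---|---|---|
| example of allowed sums | $\{R,R+3,R+7\}$ | $\{R\}$ or $\{R,R+3\}$ |
| unsatisfiable instances | none | exist |
| number of solutions | always exponential | can be zero |
| deciding satisfiability | trivial | NP-complete |

Every problem tabulated in [20] is congruent, so the left column does not appear there. The first locked list that is not congruent and avoids $0$ and $K$ is $\{1,3,6\}$, at $K=7$.

For random regular instances, rigorous satisfiability thresholds were obtained by Moore [13] for $1$-in-$K$ SAT and by Panagiotou and Pasch [15] for cases of $2$-in-$K$ SAT. Results for all instances belong to the theory of factors. Viewing constraints as vertices and variables as hyperedges, a solution is a subhypergraph whose degrees are all allowed. Tutte [19] showed that two consecutive allowed degrees suffice in a regular graph.

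The closest earlier work is that of Alon, Haxell, Milojević and Verstraëte [1]. They prove that $2L-3$ consecutive values suffice in every regular $L$-uniform hypergraph with $L\ge3$. Using [8], they show that the optimal number is $\Theta(\sqrt L)$. Adapting [18], they also note that any list of more than $\lceil(1-1/L)K\rceil$ values suffices. For $L\ge3$ and large $K$, neither condition can hold for a locked list. Under the additional assumptions of linearity and large degrees, Theorem 4.1 needs only two consecutive values, or three values no two of which are consecutive, whatever $L$ is.

Our proof borrows several ideas. Setting aside a flexible structure to remove the last errors is the absorbing method [16], and the rounding is that of Beck and Fiala [4, 10]. Fourier inversion was used to prove the existence of exact Boolean structures in [11, 9], in regimes where the number of variables per constraint diverges. That ratio is constant here, so we replace the Gaussian approximation by Dobrushin's induction for polymer models [7]; see [3] for a related treatment of sparse equations. The new ingredient is a gadget that adds one unit to a chosen constraint while its side effects stay invisible to all low moments. Its recursive form resembles the composition of secret sharing schemes [5].

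## 2. Definitions and notations

**Definition 2.1.** An *occupation problem* of arity $K$ is given by a nonzero vector $A\in\{0,1\}^{\{0,\dots,K\}}$, or equivalently by the set $S=\{r:A(r)=1\}$ of allowed sums. It is *locked* if $S$ contains no two consecutive integers. An *instance* $G$ has $N$ Boolean variables and $M\ge1$ constraints, each a set of $K$ distinct variables. A *solution* gives every constraint a sum in $S$. We write $\mathcal N_G$ for the number of solutions.

The constraints containing a variable are its *ends*, and their number is its *degree*. An instance is *$L$-regular* if all degrees equal $L$. The definition of a locked problem in [20] also requires degrees at least two. Our positive results do not need this, and our counterexamples satisfy it.

**Definition 2.2.** An instance is *linear* if any two constraints share at most one variable, that is, if its factor graph has no four-cycle.

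For fixed $K$ and $L$, a large random regular instance is linear with probability bounded away from zero.

**Definition 2.3.** The problem has a *coprime pattern of width $w$ at $R$* if $R+D\subseteq S$ for some $D\subseteq\{0,\dots,w\}$ with $0,w\in D$ and $\gcd D=1$. It is *congruent* if $S$ lies in one residue class modulo some $q\ge2$.

A set $S$ that is not congruent is itself a coprime pattern. We write $H(p)=-p\log p-(1-p)\log(1-p)$ and $\mathbf e(t)=\exp(2\pi\mathrm i t)$ for complex $t$.

## 3. Basic tools

The following form of the Lovász local lemma follows from the general one [2] by giving each event a weight equal to twice its probability.

**Lemma 3.1.** *Suppose that each event in a finite family is mutually independent of all the others except for some whose probabilities, together with its own, sum to at most $1/8$. Then with positive probability none of the events occurs.*

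The next lemma is a version of iterated rounding [4, 10].

**Lemma 3.2.** *Let $u\in[0,1]^I$. Suppose we are given disjoint blocks of coordinates, on each of which $u$ has an integer sum. Suppose we are also given affine forms in which the absolute coefficients of any one coordinate sum to at most $\Gamma$. Then there is $u'\in\{0,1\}^I$ with the same block sums at which every form differs from its value at $u$ by at most $2\Gamma$. One can also require that one prescribed affine function does not increase.*

*Proof.* Freeze the integer coordinates and suppose that $m\ge1$ fractional ones remain. A block with a fractional coordinate has at least two, so there are at most $m/2$ such blocks. Call a form heavy if its absolute coefficients on the fractional coordinates sum to more than $2\Gamma$. Fewer than $m/2$ forms are heavy.

Hence some nonzero direction, supported on the fractional coordinates, preserves all block sums and heavy forms. Choose its sign so that the prescribed function does not increase, move until another coordinate becomes an integer, and repeat. A form is constant while it is heavy and changes by at most $2\Gamma$ afterwards. ∎

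**Lemma 3.3.** *Let $G$ be linear with degrees at most $L$. One can add constraints to a disjoint union of copies of $G$ so as to obtain a linear $L$-regular instance.*

*Proof.* Take $K$ copies of $G$. For each variable of degree less than $L$, add a constraint on its $K$ copies. This preserves linearity and raises every deficient degree by one. Repeat at most $L$ times. ∎

## 4. Satisfiability of all linear instances

**Theorem 4.1.** *For all $L,w\ge1$ there are $K_0$ and $c_0>0$ with the following property. Suppose an occupation problem of arity $K$ has a coprime pattern of width $w$ at $R$, where*
$$K_0\le R\le K-w-K_0 .$$
*Then every linear instance $G$ with degrees at most $L$ has $\mathcal N_G\ge2^{c_0M}$.*

We may assume $L\ge3$. We may also assume that $G$ is $L$-regular. Indeed, if Lemma 3.3 uses $m$ copies, the resulting instance has at least $mM$ constraints and at most $\mathcal N_G^m$ solutions. After exchanging $0$ and $1$ if necessary, we have
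$$\rho:=\frac{R+w/2}{K}\in\Big[\frac{K_0}{K},\frac12\Big].$$

The proof sets aside a sparse set of constraints, called terminals, and attaches many small trees of constraints to each of them. Rounding fixes all variables outside the trees, satisfies the other constraints, and leaves a bounded error at each terminal. We then assign the trees at random and show that, with positive probability, all these errors cancel at once.

The letters $C,c$ denote positive constants that depend only on $L$ and $w$ and may change from line to line. We choose five parameters in the following order, each in terms of $L$, $w$ and the previous ones:

- a large integer $B$, which is absorbed into $C$ and $c$ once chosen;
- a large perfect square $Q$, with $d=Q^{3/2}$;
- a small $\varepsilon>0$;
- a small $\delta\in(0,\varepsilon)$;
- a large $K_0$.

### 4.1 A gadget that hides its input

Put $n=w+3$. A *gadget* is the following tree-shaped factor graph. Its *root* is a variable of height $6$. Each variable of height $j\ge1$ is the *input* of $L-1$ constraints. Each of these has $n$ further variables, of height $j-1$, called its *outputs*. Variables of height $0$ are *leaves*. An assignment is *valid* if, at every constraint of the gadget, the input and outputs sum to an element of $2+D$.

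For $x\in\{0,1\}$, fix a probability law $\pi_x$ on $D$ with mean $(w-1)/2+x$. If $w\ge2$, both means lie in $(0,w)$, and we take both laws to have full support. If $w=1$, then $\pi_x$ is the point mass at $x$.

Given the root, we generate a valid assignment from the top down, with independent choices at different constraints. A constraint with input $x$ draws $y\sim\pi_x$ and sets a uniformly random set of $2+y-x$ outputs to one. This number lies between $1$ and $n-1$, and its mean is $n/2$. So each output is a fair bit, whatever the input.

**Lemma 4.2.** *Let $x$ be the root and $z$ the vector of leaves.*

*(a) Any set of fewer than $64$ leaves has the same joint law given $x=0$ as given $x=1$.*

*(b) The vector $(1,0,\dots,0)$ is an integer combination of differences of possible values of $(x,z)$.*

*Proof.* (a) We show by induction that the joint law of fewer than $2^j$ leaves below a variable of height $j$ does not depend on the value of that variable. For $j=0$ there is nothing to prove.

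For $j\ge1$, at most one child of height $j-1$ has $2^{j-1}$ or more of the chosen leaves in its subtree. The subtrees are independent given the values of the children. By induction, the law of the chosen leaves depends on these values only through the exceptional child. That child is a fair bit for either value of its parent.

(b) If $w=1$, the law of $z$ does not depend on $x$, and the claim is clear. Let $w\ge2$. Fix a possible assignment and a constraint whose outputs are leaves. If its input is $x'$, these leaves can be replaced by any pattern with $2+y-x'$ ones, for any $y\in D$.

Exchanging a zero and a one gives the difference of the unit vectors of any two of these leaves. Comparing $y=r$ with $y=0$ then gives $r$ times each such unit vector, for every $r\in D$. Since $\gcd D=1$, we obtain the unit vector of every leaf. Finally, compare two assignments with different roots. ∎

Part (b) is the only place where coprimality is used.

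### 4.2 Placing the gadgets in the graph

We split the constraints into three classes $T$, $U$ and $O$. The members of $T$ are the *terminals*. The *type* of a variable at one of its ends is the multiset of classes of its other $L-1$ ends. Let $p_\tau$ be the probability of type $\tau$ when classes are drawn independently with probabilities $\delta$, $\varepsilon$ and $1-\delta-\varepsilon$.

There is a partition such that, for every constraint $b$ and every type $\tau$,
$$\tfrac12Kp_\tau\le\#\{\text{variables of type }\tau\text{ at }b\}\le2Kp_\tau .\tag{4.1}$$
Indeed, draw the classes at random. By linearity each count is binomial, so it violates (4.1) with probability at most $2e^{-Kp_\tau/8}$. The conditions at $b$ share random choices with those at no more than $(KL)^2$ other constraints. Lemma 3.1 therefore applies for large $K$.

Fix such a partition. Let $N_T(b)$, $N_U(b)$ and $N_O(b)$ be the sets of variables of $b$ whose other ends all lie in $T$, $U$ and $O$ respectively. At most $K|T|$ variables have a terminal end, and each lies in at most $L$ of the sets $N_T(b)$. Hence
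$$|T|\ge\frac{\delta^{L-1}}{2L}\,M.\tag{4.2}$$

**Lemma 4.3.** *For every terminal $a$ one can place $d$ "noise" gadgets and $Q-1$ "steering" gadgets in $G$, all said to be owned by $a$, so that:*

1. *All gadget constraints lie in $U$. No constraint or variable is used twice, within one gadget or in different ones.*
2. *Besides its neighbors in the gadget, a root has its owner as an end, and a leaf has $L-1$ terminal ends. Gadget variables have no other ends.*
3. *Each terminal is an end of at most $Bd$ leaves of noise gadgets and at most $BQ$ leaves of steering gadgets.*

*Proof.* Place a gadget owned by $a$ at random, as follows. Choose its root uniformly in $N_U(a)$; the other ends of the root become the constraints of depth $1$. At a constraint $b$ of depth less than $6$, choose the outputs independently and uniformly in $N_U(b)$; their other ends become the constraints of the next depth. At depth $6$, choose the outputs in the same way from $N_T(b)$.

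Do this once for each owner. Let $\Lambda_j$ be the maximum, over $b\in U$, of the expected number of appearances of $b$ at depth $j$. Summing over the variables through which $b$ can be reached, and using (4.1), gives
$$\Lambda_1\le\frac{2K(L-1)\delta\varepsilon^{L-2}}{K\varepsilon^{L-1}/2}\le\frac{4L\delta}{\varepsilon},\qquad\Lambda_{j+1}\le4Ln\Lambda_j .$$
So $\Lambda_j\le C\delta/\varepsilon$ for $j\le6$. Likewise, the expected number of leaves having a given terminal as an end is at most
$$\frac{2K(L-1)\varepsilon\delta^{L-2}}{K\delta^{L-1}/2}\;n\Lambda_6\le C .$$

Give each terminal $Bd$ noise slots and $BQ$ steering slots. At each of its terminal ends, a leaf takes a uniformly random slot of the appropriate kind. Call the slots and the constraints of $U$ *resources*.

A placement is *proper* if it repeats no resource and no leaf. Its variables are then distinct too. Expose its choices one at a time, up to the first repetition. By linearity, at most one variable joins the current constraint to any given earlier one. So at most $C$ of the at least $K\delta^{L-1}/2$ options repeat a constraint or a leaf. A slot is repeated with probability at most $C/(BQ)$. Thus a placement is proper with probability at least $1/2$.

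Now place all gadgets independently, each conditioned to be proper. Let $p_{\gamma r}$ be the probability that gadget $\gamma$ uses resource $r$. The bounds above give
$$\sum_rp_{\gamma r}\le C,\qquad\sum_\gamma p_{\gamma r}\le C\max(1/B,\,d\delta/\varepsilon),$$
with constants independent of $B$. Consider the bad events "$\gamma$ and $\gamma'$ both use $r$", for $\gamma\ne\gamma'$. Those involving a given gadget have total probability at most $C\max(1/B,d\delta/\varepsilon)$. This is at most $1/16$ by the choice of $B$ and $\delta$. Each bad event depends on only two gadgets, so Lemma 3.1 gives a placement avoiding all of them. It has the three properties. ∎

### 4.3 Reaching an exact target at all terminals

Let $k_a$ be the number of gadget variables in the terminal $a$, and let $X_a$ be their sum. Note that $k_a\le Cd$.

**Proposition 4.4.** *Let $t\in\mathbb Z^T$ satisfy $|t_a-k_a/2|\le Q/4$ for all $a$. Then at least $2^{|T|}$ valid assignments of the gadgets have $X=t$.*

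*Proof.* Give the noise gadgets independent fair roots. For each terminal $a$, draw $s_a$ independently and uniformly from $\{0,\dots,Q-1\}$. Set the roots of its first $s_a$ steering gadgets to one and the remaining steering roots to zero. Given the roots, fill in the gadgets independently as in Sec. 4.1. Then $\mathbb EX_a=k_a/2$. We shall prove
$$\mathbb P(X=t)\ge(2Q)^{-|T|}.\tag{4.3}$$
Each assignment has probability at most $2^{-d|T|}$, and $2^d\ge4Q$, so (4.3) gives the proposition.

*Step 1: a Fourier representation.* For an integer $u$, put $g(u)=Q\,\mathbf 1[u=0]-1$. Then
$$g(u)=\sum_{j=1}^{Q-1}\mathbf e(ju/Q)-Q\sum_{j\ge1}\big(\mathbf 1[u=jQ]+\mathbf 1[u=-jQ]\big).$$
Let $\lambda=Q^{-3/4}$ and use
$$\mathbf 1[u=\pm jQ]=\int_{-1/2}^{1/2}\mathbf e\big((\alpha\mp\mathrm i\lambda)(u\mp jQ)\big)\,d\alpha .$$
The factor that does not involve $u$ has modulus $e^{-2\pi\lambda jQ}$. Hence $g(u)=\int\mathbf e(\theta u)\,d\mu(\theta)$ for a complex measure $\mu$ with two parts:

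- $Q-1$ unit masses at nonzero multiples of $1/Q$, represented in $[-1/2,1/2]$;
- a part on the segments $[-1/2,1/2]\pm\mathrm i\lambda$, of total variation at most $4Qe^{-2\pi\lambda Q}$.

For $F\subseteq T$, define
$$W(F)=\mathbb E\prod_{a\in F}g(X_a-t_a)=\int\mathbb E\,\mathbf e\big(\theta\cdot(X-t)\big)\prod_{a\in F}d\mu(\theta_a),\tag{4.4}$$
where $\theta_a=0$ outside $F$. Steps 2 to 4 show that
$$|W(F)|\le(CQ^{-6})^{|F|}.\tag{4.5}$$

Fix $\theta=\alpha+\mathrm i\beta$ in the domain of integration, and let $F'=\{a:\beta_a\ne0\}$. Let $Y_\gamma\in\mathbb R^T$ be the contribution of the leaves of gadget $\gamma$ to $X$, minus its mean. It satisfies $\|Y_\gamma\|_1\le C$, and it is centered even when the root $x_\gamma$ is given. By independence,
$$\mathbb E\,\mathbf e\big(\theta\cdot(X-t)\big)=\mathbf e\big(\theta\cdot(\mathbb EX-t)\big)\prod_{\gamma\text{ noise}}\psi_\gamma\prod_{a\in T}\Phi_a .\tag{4.6}$$
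Here $\psi_\gamma=\mathbb E\,\mathbf e\big(\theta_a(x_\gamma-\frac12)+\theta\cdot Y_\gamma\big)$, where $a$ owns $\gamma$. If $\gamma_1,\dots,\gamma_{Q-1}$ are the steering gadgets of $a$, then
$$\Phi_a=\frac1Q\sum_{s=0}^{Q-1}\mathbf e\Big(\theta_a\big(s-\tfrac{Q-1}2\big)\Big)\prod_{j\le s}\chi^1_{\gamma_j}\prod_{j>s}\chi^0_{\gamma_j},\qquad\chi^x_\gamma=\mathbb E\big[\mathbf e(\theta\cdot Y_\gamma)\mid x_\gamma=x\big].$$
The first factor of (4.6) has modulus at most $e^{\pi\lambda Q|F'|/2}$.

*Step 2: the noise gadgets.* Write $\psi_\gamma=\mathbb E[e^{-2\pi u}\mathbf e(v)]$, where $v$ and $u$ are the real and imaginary parts of its argument. The variable $u$ is centered and $|u|\le C\lambda$, so $\mathbb Ee^{-2\pi u}\le e^{C\lambda^2}$. Moreover, $u$ vanishes identically for all but $(B+1)d|F'|$ noise gadgets.

Tilt the law of the root and leaves by $e^{-2\pi u}$. The tilted law $\tilde p$ gives each possible value $\omega$ a probability at least $c$. Therefore
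$$1-|\tilde{\mathbb E}\,\mathbf e(v)|^2=\sum_{\omega,\omega'}\tilde p(\omega)\tilde p(\omega')\big[1-\cos2\pi(v(\omega)-v(\omega'))\big]\ge c\sum_{\omega,\omega'}\operatorname{dist}\big(v(\omega)-v(\omega'),\mathbb Z\big)^2 .$$
The function $v$ is affine in the root and leaves, and the root has coefficient $\alpha_a$. By Lemma 4.2(b), $\alpha_a$ is a fixed integer combination of the differences $v(\omega)-v(\omega')$. Since $|\alpha_a|\le1/2$, the last sum is at least $c\alpha_a^2$. Multiplying over the noise gadgets and using $d\lambda^2=1$, we obtain
$$\prod_{\gamma\text{ noise}}|\psi_\gamma|\le\exp\big(-cd\|\alpha\|_2^2+C|F'|\big).\tag{4.7}$$

*Step 3: the steering gadgets.* By conditional centering, $|\chi^x_\gamma|\le\kappa_\gamma$, where $\kappa_\gamma=e^{C\lambda^2}$ if a leaf of $\gamma$ has an end in $F'$, and $\kappa_\gamma=1$ otherwise. Let $\kappa(a)$ be the product of the $\kappa_\gamma$ over the steering gadgets of $a$. By Lemma 4.3, $\prod_a\kappa(a)\le e^{C|F'|}$. The triangle inequality gives
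$$|\Phi_a|\le\kappa(a)\quad(a\notin F'),\qquad|\Phi_a|\le e^{\pi\lambda Q}\kappa(a)\quad(a\in F').\tag{4.8}$$

Call $a\in F\setminus F'$ *clean* if $|\alpha_{a'}|\le Q^{-1/8}$ at every terminal end $a'$ of every leaf of its steering gadgets. For these gadgets $|\theta\cdot Y_\gamma|\le CQ^{-1/8}$. By Lemma 4.2(a), the Taylor expansions of $\chi^0_\gamma$ and $\chi^1_\gamma$ agree through degree $63$. Thus
$$|\chi^1_\gamma-\chi^0_\gamma|\le CQ^{-8}.$$
By telescoping, the product of the $\chi$'s in $\Phi_a$ differs from its value at $s=0$ by at most $CQ^{-7}\kappa(a)$. Also $\sum_s\mathbf e(\theta_as)=0$, since $\theta_a$ is a non-integer multiple of $1/Q$. Hence
$$|\Phi_a|\le CQ^{-7}\kappa(a)\qquad(a\text{ clean}).\tag{4.9}$$

*Step 4: proof of (4.5).* At most $Q^{1/4}\|\alpha\|_2^2$ terminals have $|\alpha_{a'}|>Q^{-1/8}$, and each is an end of at most $BQ$ steering leaves. So the number $J$ of members of $F\setminus F'$ that are not clean is at most $BQ^{5/4}\|\alpha\|_2^2$. As $d=Q^{3/2}$, the decay in (4.7) satisfies
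$$\exp(-cd\|\alpha\|_2^2)\le\exp(-cQ^{1/4}J/B)\le Q^{-7J}.$$
Combining this with (4.6)–(4.9),
$$\big|\mathbb E\,\mathbf e(\theta\cdot(X-t))\big|\le(CQ^{-7})^{|F\setminus F'|}\big(Ce^{3\pi\lambda Q/2}\big)^{|F'|}.$$
We integrate in (4.4) and use $\lambda Q=Q^{1/4}$:
$$|W(F)|\le\big(CQ^{-6}+CQe^{-\pi Q^{1/4}/2}\big)^{|F|}.$$
This proves (4.5) for large $Q$. Write $\eta=CQ^{-6}$ for the base in (4.5).

*Step 5: positivity.* The independent sources of randomness are the individual noise gadgets and, for each owner, the whole family of its steering gadgets. Join two terminals if some source contributes to both. A terminal receives contributions from at most $(B+1)d$ noise gadgets, each reaching at most $C$ terminals. It also receives them from at most $BQ+1$ families, each reaching at most $CQ$ terminals. So this graph has degrees at most $\Delta=CQ^2$. The weight $W(F)$ is the product of the weights of the connected components of $F$.

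For $V\subseteq T$, put
$$\Xi(V)=\sum_{F\subseteq V}W(F)=Q^{|V|}\,\mathbb P(X_a=t_a\text{ for all }a\in V).$$
Following [7], we show by induction on $|V|$ that
$$\Xi(V)\ge\frac{\Delta+1}{\Delta+2}\,\Xi(V\setminus\{a\})>0\qquad(a\in V).\tag{4.10}$$
Separating the component that contains $a$ gives
$$\Xi(V)=\Xi(V\setminus\{a\})+\sum_{\substack{a\in F\subseteq V\\F\text{ connected}}}W(F)\,\Xi(V\setminus F^+),$$
where $F^+$ is $F$ together with its neighbors. Since $|F^+|\le(\Delta+1)|F|$, the induction hypothesis gives $\Xi(V\setminus F^+)\le e^{|F|}\,\Xi(V\setminus\{a\})$. At most $(e\Delta)^{m-1}$ connected sets of size $m$ contain $a$ [6]. Therefore
$$\Big|\frac{\Xi(V)}{\Xi(V\setminus\{a\})}-1\Big|\le\sum_{m\ge1}(e\Delta)^{m-1}(e\eta)^m\le2e\eta\le\frac1{\Delta+2},$$
because $\eta\Delta\le CQ^{-4}$. This proves (4.10). Since $\Xi(\emptyset)=1$, we get $\Xi(T)\ge2^{-|T|}$, which is (4.3). ∎

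### 4.4 Fixing the remaining variables

Call a constraint *plain* if it is neither a terminal nor a gadget constraint. A plain constraint contains no gadget variable, and a gadget constraint contains exactly $n+1$. Define targets $r_b=R-2$ for gadget constraints and $r_a=R-k_a/2$ for terminals.

**Lemma 4.5.** *The variables outside the gadgets can be given Boolean values whose sum is $R$ or $R+w$ in each plain constraint, exactly $r_b$ in each gadget constraint $b$, and within $Q/4$ of $r_a$ in each terminal $a$.*

*Proof.* We first meet the targets with fractional values. Give every non-gadget variable the value $\rho$. Each plain constraint then has sum $R+w/2$. Each other constraint $b$ misses its target by at most $Cd$. Correct this by changing all variables of $N_O(b)$ by the same amount.

These variables are not in gadgets, and $b$ is their only end outside $O$, so different corrections do not interfere. By (4.1), $|N_O(b)|\ge K/4$. Each value therefore changes by at most $Cd/K\le\rho$ and stays in $[0,1]$.

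Again by (4.1), a constraint has at most $4L\varepsilon K$ variables with another end in $T\cup U$. The sum in a plain constraint thus changes by at most $Cd\varepsilon\le1/2$. It equals $R+wy_b$ for some $y_b\in[0,1]$.

For $b\notin T$, let $P_b$ be the set of non-gadget variables in $N_T(b)$. These sets are disjoint, and $m_b:=|P_b|\ge K\delta^{L-1}/4$. Their variables have at least two terminal ends, so they still have value $\rho$. Call the other non-gadget variables the *bulk*. Every non-gadget variable of $b\notin T$ lies in $P_b$ or in the bulk.

Let $u$ be the vector of the bulk values and the numbers $y_b$. For plain $b$, write $r_b=R+wy_b$, regarded as a function of $u$. Define the affine forms
$$\sigma_b(u)=r_b-\sum_{i\in b,\ i\text{ bulk}}u_i\quad(b\notin T),\qquad f_a(u)=\sum_{i\in a,\ i\text{ bulk}}u_i+\sum_{b\notin T}\frac{|P_b\cap a|}{m_b}\,\sigma_b(u)\quad(a\in T).$$
Thus $\sigma_b$ is the amount that $P_b$ must supply. The form $f_a$ is the sum at $a$ if each such amount is spread evenly over $P_b$. At the fractional point, $\sigma_b=\rho m_b$ and $f_a=r_a$.

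Since $\sum_{a\in T}|P_b\cap a|=(L-1)m_b$, the absolute coefficients of any coordinate sum to at most $\Gamma=L(L+w)$. Lemma 3.2, used without blocks, makes $u$ Boolean and changes each form by at most $2\Gamma$. Each $\sigma_b$ is now an integer. It lies in $[0,m_b]$, because $\rho\le1/2$ and $\rho m_b\ge K_0\delta^{L-1}/4\ge2\Gamma$.

Give every variable of $P_b$ the value $\sigma_b/m_b$. Apply Lemma 3.2 to these variables, with the sets $P_b$ as blocks and the sums at the terminals as forms. Every non-terminal constraint keeps its required sum. The error at a terminal is at most $2\Gamma+2L\le Q/4$. ∎

*Proof of Theorem 4.1.* Fix the non-gadget variables by Lemma 4.5. For a terminal $a$, let $t_a$ be $R$ minus their sum in $a$. Then $t_a$ is an integer and $|t_a-k_a/2|\le Q/4$. Proposition 4.4 gives at least $2^{|T|}$ valid assignments of the gadgets with $X=t$.

In each of them, terminals have sum $R$, gadget constraints have sums in $R+D$, and plain constraints have sum $R$ or $R+w$. They are all solutions, and (4.2) completes the proof. ∎

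**Corollary 4.6.** *Fix $L$, and choose $A$ uniformly among the locked vectors of arity $K$ with $A(0)=A(K)=0$. With probability $1-e^{-\Omega(K)}$, every linear instance with degrees at most $L$ is satisfiable.*

*Proof.* The word $01010010$ is compatible with any surrounding entries. So a given interior window of length eight carries it with probability at least $2^{-8}$, conditionally on all other entries. Hence it occurs in the middle third of $A$ with probability $1-e^{-\Omega(K)}$. It provides the coprime pattern $D=\{0,2,5\}$. ∎

## 5. The entropy of an arbitrary instance

The first rounding in Lemma 4.5 leaves much freedom, which gives a stronger count.

**Theorem 5.1.** *Let $\zeta>0$. Under the hypotheses of Theorem 4.1, with $K_0$ now depending on $\zeta$ as well,*
$$\frac1N\log\mathcal N_G\ge H(R/K)-\zeta .$$
*If moreover $S=R+D$ and $G$ is $L$-regular, then $\frac1N\log\mathcal N_G\le H(R/K)+\zeta$.*

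*Proof.* For the upper bound, add up all the constraints. The fraction of ones in a solution lies between $R/K$ and $(R+w)/K$. The bound follows since $N\ge K$ is large.

For the lower bound, we make the reductions stated after Theorem 4.1. By that theorem we may assume $H(R/K)>\zeta$. Then the fractional bulk values $p_i=\rho+O(d/K)$ lie in $[\eta_0,1-\eta_0]$ for some $\eta_0=\eta_0(\zeta)>0$.

Fix a small $\zeta'>0$. Every non-bulk variable has an end in $T\cup U$, so there are at most $4L\varepsilon KM=4L^2\varepsilon N$ of them. Taking $\varepsilon$ small, the number $\nu$ of bulk variables is at least $(1-\zeta')N$.

Let $E\subseteq\mathbb R^\nu$ be spanned by the bulk coefficient vectors of the forms $\sigma_b$ and $f_a$. Its dimension is at most $M=LN/K$. Draw independent bits $\xi_i$ with means $p_i$. Linear programming duality gives
$$\min_{u\in[0,1]^\nu,\ u-p\perp E}\|u-\xi\|_1=\max_{v\in E}\sum_ih_i(v_i),\qquad h_i(t)=\min_{0\le s\le1}\big(|s-\xi_i|+t(s-p_i)\big).\tag{5.1}$$
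Taking $s=\xi_i$ shows that $\mathbb Eh_i(t)\le0$. Taking $s=0$ or $s=1$ shows that $h_i(t)\le1-\eta_0|t|$, so only vectors with $\|v\|_1\le\nu/\eta_0$ matter. Also, $h_i$ is $1$-Lipschitz in $t$ and changes by at most one when $\xi_i$ is flipped.

The relevant ball of $E$ has an $\ell^1$-net of mesh $\zeta'\nu/2$ and size at most $(1+4/(\eta_0\zeta'))^M$. At each net point, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_ih_i(v_i)>\zeta'\nu/2\Big)\le e^{-\zeta'^2\nu/2}.$$
Since $M/\nu$ is small for large $K$, the minimum in (5.1) is at most $\zeta'\nu$ with probability at least $1/2$.

In that event, start the first rounding of Lemma 4.5 from a minimizer, keeping the same $y_b$. All forms have the same initial values as before. The function $\|u-\xi\|_1$ is affine on the cube, so we can round without increasing it. The rest of the proof of Theorem 4.1 is unchanged. Thus, with probability at least $1/2$, the vector $\xi$ is within Hamming distance $\zeta'\nu$ of the bulk part of a solution.

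By Chebyshev's inequality, with probability at least $3/4$ the outcome $\xi$ has probability at most $\exp(-\sum_iH(p_i)+\zeta'\nu)$. A Hamming ball of radius $\zeta'\nu$ has at most $e^{\nu H(\zeta')}$ points. Hence
$$\tfrac14\le\mathcal N_G\,\exp\Big(\nu H(\zeta')+\zeta'\nu-\sum_iH(p_i)\Big).$$
Taking $\zeta'$ small and then $K_0$ large proves the claim. ∎

## 6. Worst-case computational hardness

When the allowed sums are congruent, the adversary has complete control.

**Theorem 6.1.** *Consider a congruent problem with $K\ge3$ and $A(0)=A(K)=0$.*

*(a) For every $L\ge3$ it has an unsatisfiable linear $L$-regular instance.*

*(b) Unless $S$ consists of all odd numbers in $[0,K]$, satisfiability is NP-complete on linear instances with all degrees in $\{2,3\}$.*

We use Schaefer's theorem [17]. For a nonempty Boolean relation, with repeated variables permitted, satisfiability is NP-complete unless one of the following holds: the relation contains the all-zero or the all-one vector, or it is closed under coordinatewise AND, OR, majority of three, or XOR of three.

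*Proof of Theorem 6.1.* Take a $K\times K$ array of variables, with one constraint for each row and each column. Replace the corner entry by a variable $x$ in its row and a variable $x'$ in its column. The total of the row sums minus the total of the column sums is $x-x'$. In a solution this is divisible by $q$, so $x=x'$. Conversely, either common value extends to a solution: use a circulant matrix with an allowed number of ones in each row. The array therefore enforces exactly the equality $x=x'$.

Now take any formula in our constraint, with repeated variables permitted. Replace a variable having $m$ occurrences by a cycle of $\max(m,3)$ copies, use a different copy for each occurrence, and join consecutive copies by fresh arrays. The result is linear, has degrees two and three, and is satisfiable exactly when the formula is.

For (a), apply this to one constraint containing the same variable $K$ times, and then use Lemma 3.3.

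For (b), we check Schaefer's cases. Constant vectors are forbidden. By symmetry of the constraint, closure under AND or OR would produce one.

For majority, let $r\in S$. After complementing if necessary, $1\le r\le K-2$. Take three vectors of weight $r$ that share $r-1$ ones and have their last one in three different places. Their majority has weight $r-1$, which is forbidden.

Finally, a relation closed under XOR of three is an affine space over $\mathbb F_2$. By symmetry, its differences include all vectors of weight two, and hence all vectors of even weight. As it avoids zero, it is the set of all vectors of odd weight. ∎

The instance in (a) has bounded size. Adding it as a component removes every solution of a large regular instance while changing only a vanishing fraction of the graph. For a coprime pattern in the range of Theorem 4.1, no modification that preserves linearity and the degree bound can do this.

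**Corollary 6.2.** *Fix a problem and a degree bound $L$ as in Theorem 4.1. Finding a solution of a linear instance with degrees at most $L$ is a total search problem in the class TFNP. In particular, it is not NP-hard unless NP = coNP.*

*Proof.* Linearity, the degree bound and a proposed solution can all be checked in polynomial time. A solution always exists by Theorem 4.1. The last assertion is the standard property of TFNP [12]. ∎

The expansion argument of [20, Sec. 5] uses only that the constraints are locked. So on a random $L$-regular graph with $L\ge3$, the solutions we obtain for a locked problem are, with high probability, at mutual distance $\Omega(N)$.

## 7. Conclusions and perspectives

We have shown that isolated solutions can be unavoidable. At fixed degree, on graphs without four-cycles, a list of bounded width far from $0$ and $K$ is always satisfiable exactly when it is not contained in a residue class. In the coprime case, no method of generating such instances can produce one with no solution or with a unique solution.

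The main open question is algorithmic. The gadgets can be placed efficiently by the constructive local lemma [14], and the rounding is linear algebra. Proposition 4.4 is the only step that gives no algorithm. A polynomial algorithm for it would solve these locked problems inside the conjectured hard region. If that region is indeed hard, they are natural total search problems that are hard on average.

Our constant $K_0$ is very large, so for given $K$ we cover only degrees far below $l_s$. It would be interesting to find the largest degree up to which every linear instance is satisfiable, and to see how much of the random satisfiable phase it covers. Lists whose only coprime patterns have width growing with $K$ also remain open.

For congruent problems, the obstruction in Theorem 6.1 is easy to detect. We do not know whether, at fixed degree in the satisfiable phase, one can generate unsatisfiable instances that no efficient test distinguishes from random ones. This would be the computational counterpart of quiet planting for the absence of solutions.
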